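\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\proj}{\mathsf{P}}
\newcommand{\lb}{\overline{\lambda}}
\newcommand{\Kb}{\overline{K}}
\newcommand{\LQ}{\mathrm{LQ}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\sketch}{\noindent\textbf{Proof sketch.}\ }

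\begin{document}

\title{The Price of an Unknown Budget in the Signal Bound Disturbance Attenuation Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the most that the signal bound disturbance attenuation regulator (SiDAR) can gain from knowing the disturbance budget and from being nonlinear. The setting is an unconstrained, stabilizable, discrete time linear system with positive definite quadratic weights and a known initial state. We construct one linear controller with memory, using no budget and no online optimization, whose worst-case infinite horizon cost is at most $\rho^*=1.1588\ldots$ times the minmax optimum for every initial state and every budget. No smaller constant is valid for all systems, even for nonlinear policies. For static linear gains the sharp constant is $2$. Both constants are points on exact trade-off curves between a factor on the initial state and a factor on the budget. The first curve also holds for finite horizon time-varying problems with output feedback.
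\end{abstract}

\section{Introduction}
\label{sec:intro}

The signal bound disturbance attenuation regulator (SiDAR) minimizes the worst-case quadratic cost of a linear system over disturbances whose energy is at most a budget $\alpha$. At zero budget it is the linear quadratic regulator (LQR), and at zero initial state it is $H_\infty$ control.

Mannini and Rawlings solve the finite horizon problem for arbitrary initial states \cite{MRa} and reduce its steady-state version to a linear matrix inequality (LMI) \cite{MRb}. Their policy is nonlinear. It keeps track of the unspent budget and, in the steady-state implementation, solves the LMI again at every stage.

A designer seldom knows the energy of all future disturbances, and would often prefer a fixed linear controller. This leaves three questions: (i) how much performance is lost if the budget is unknown? (ii) how much more is lost if the controller must also be linear? (iii) how much is lost with a single static gain?

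We answer all three exactly, in the worst case over stabilizable systems with positive definite weights. An unknown budget costs the factor
\begin{equation}
\rho^*=1+\frac{1}{1+3\theta^*+\theta^{*2}}=1.15883\ldots\qquad \theta^*=2\cos(2\pi/7)
\label{eq:rhostar}
\end{equation}
Linearity does not increase this constant: it is attained by an $H_\infty$ optimal gain with a linear feedforward from the initial state. The budget, the nonlinearity, and the online LMI can therefore all be removed for less than $16\%$ of the optimal cost, whatever the dimension or conditioning of the system. Removing the feedforward as well raises the sharp factor to $2$.

The contributions of this paper consist of:
\begin{itemize}
\item determining which pairs of factors, one on the initial state and one on the budget, can be guaranteed for all such systems without knowing the budget, and attaining them with linear policies (Theorem~\ref{thm:main})
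\item determining the corresponding pairs for static gains, which gives the exact universal trade-off between the LQR cost matrix and the $H_\infty$ level (Theorem~\ref{thm:static})
\item extending the first result to finite horizons, time-varying systems, and output feedback with known initial state (Proposition~\ref{prop:of})
\end{itemize}

Section~\ref{sec:prelim} poses the problem and computes the benchmark. Sections~\ref{sec:free}--\ref{sec:of} state the three results, Section~\ref{sec:num} works through examples, and Section~\ref{sec:end} concludes. Complete proofs are in the appendix.

The energy bounded game with nonzero initial state was studied by Didinsky and Ba\c{s}ar \cite{DB}; see also \cite{BB}. The value formula in Section~\ref{sec:prelim} is the infinite horizon counterpart of the formula in \cite{MRa}. The closest precedent for our factors is a theorem of Kaftal, Larson, and Weiss \cite{KLW}. For $\delta>1$, a bounded function on the circle has an analytic approximant whose error is within $\delta$ of optimal in $L^\infty$ and within $\delta/\sqrt{\delta^2-1}$ of optimal in $L^2$. This estimate was developed for the central $H_\infty$ interpolant in \cite{FF,FFL}. The sufficiency half of Theorem~\ref{thm:static} is its state feedback form; our contribution there is the converse over all gains. Theorem~\ref{thm:main} shows that a controller which remembers the initial state can do much better, against the entire family of minmax problems.

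Other comparisons use different benchmarks. The nominal cost of robust designs is bounded in \cite{LZHM,MB}, and the regret of the known-budget minmax controller in \cite{KIL}. Competitive control \cite{GH,SLH} compares with a controller that knows the whole disturbance sequence, and its optimal ratio depends on the system. To our knowledge, the sharp factor against a causal controller that knows only the disturbance energy has not been determined before.

\textit{Notation:} A prime denotes a transpose or adjoint, $|\cdot|$ the Euclidean norm or its induced matrix norm, and $\preceq$ the Loewner order. Sequences are bold, with $\ell_2$ norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. The orthogonal projection onto a closed subspace $\cU$ is $\proj_{\cU}$, and the range of a matrix $B$ is $\mathcal R(B)$. A matrix is Schur stable if its eigenvalues lie in the open unit disk.

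\section{Problem Setup and Steady-State Preliminaries}
\label{sec:prelim}

\subsection{Problem Set Up}

The system is
\begin{equation}
x^+=Ax+Bu+Gw
\label{eq:sys}
\end{equation}
with state $x\in\bbR^n$, control $u\in\bbR^m$, disturbance $w\in\bbR^q$, and stage cost $\ell(x,u)=x'Qx+u'Ru$.

\begin{assumption}
\label{asst}
$(A,B)$ is stabilizable, $Q\succ0$, $R\succ0$, and $G\neq0$.
\end{assumption}

The condition $\mathcal R(G)\subseteq\mathcal R(B)$ of \cite{MRa,MRb} is not needed.

A \emph{policy} $\pi$ is any sequence of maps $u_k=\pi_k(x_0,\dots,x_k)$. It is \emph{linear} if every $\pi_k$ is linear, and it is a \emph{static gain} $K$ if $u_k=Kx_k$. The cost of a policy and the infinite horizon SiDAR value are
\[
V(x_0,\pi,\bw):=\sum_{k=0}^\infty\ell(x_k,u_k)\qquad
W(x_0,\alpha):=\inf_\pi\ \sup_{\|\bw\|^2\le\alpha}V(x_0,\pi,\bw)
\]
The policy in $W$ may be nonlinear and may be chosen for the given $x_0$ and $\alpha$. We omit the normalization $1/(2\alpha)$ of \cite{MRa,MRb}, which cancels in cost ratios.

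\subsection{Solution for a Known Budget}

For $\lambda>0$ and $P\succeq0$ with $G'PG\prec\lambda I$, define the symmetric matrix $\Ric_\lambda(P)$ by
\begin{equation}
x'\Ric_\lambda(P)x=\min_u\max_w\ \bigl\{\ell(x,u)-\lambda|w|^2+(x^+)'Px^+\bigr\}
\label{eq:ric}
\end{equation}
The objective is strictly convex in $u$ and strictly concave in $w$. Its unique saddle point $(u,w)=(Kx,Jx)$ is given by
\begin{equation}
\begin{bmatrix}B'PB+R&B'PG\\G'PB&G'PG-\lambda I\end{bmatrix}
\begin{bmatrix}K\\J\end{bmatrix}=-\begin{bmatrix}B'\\G'\end{bmatrix}PA
\label{eq:KJ}
\end{equation}
Call $\lambda$ \emph{admissible} if the recursion $P_0=0$, $P_{j+1}=\Ric_\lambda(P_j)$ satisfies $G'P_jG\prec\lambda I$ for all $j$. Let $\lb$ be the infimum of the admissible values. Let $\Pi_\LQ$ and $K_\LQ$ be the LQR cost matrix and gain. The next result collects facts that are largely classical \cite{BB}, in the form required here.

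\begin{proposition}[Steady-state Riccati solution]
\label{prop:ric}
Under Assumption~\ref{asst}, $0<\lb<\infty$ and the following hold.
\begin{enumerate}
\item For $\lambda>\lb$, the $P_j$ increase to a fixed point $\Pi(\lambda)$ of $\Ric_\lambda$, which is nonincreasing in $\lambda$ and satisfies
\begin{equation}
\Pi_\LQ\preceq\Pi(\lambda)\preceq\frac{\lambda}{\lambda-\lb}\,\Pi_\LQ
\label{eq:sandwich}
\end{equation}
\item Let $K(\lambda),J(\lambda)$ solve \eqref{eq:KJ} with $P=\Pi(\lambda)$. Then $F(\lambda):=A+BK(\lambda)+GJ(\lambda)$ is Schur stable, and
\begin{equation}
V(x_0,K(\lambda),\bw)\le x_0'\Pi(\lambda)x_0+\lambda\|\bw\|^2
\label{eq:diss}
\end{equation}
\item There is a gain $\Kb$ with $A+B\Kb$ Schur stable and $V(0,\Kb,\bw)\le\lb\|\bw\|^2$ for all $\bw\in\ell_2$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Infinite horizon SiDAR value]
\label{prop:value}
Under Assumption~\ref{asst}, for all $x_0\in\bbR^n$ and $\alpha\ge0$
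\begin{equation}
W(x_0,\alpha)=\inf_{\lambda>\lb}\ \bigl\{x_0'\Pi(\lambda)x_0+\lambda\alpha\bigr\}
\label{eq:value}
\end{equation}
\end{proposition}

\sketch The saddle control remains optimal if the saddle disturbance is announced in advance. This gives \eqref{eq:sandwich}, and it gives \eqref{eq:value} when some saddle disturbance has energy $\alpha$. Otherwise the unspent energy is added in one of two opposite directions, which the first control cannot distinguish. Both propositions are proved in Section~\ref{app:proofs}.

\medskip
In particular $W(0,1)=\lb$, so $\lb$ is the squared optimal $H_\infty$ level and $\Kb$ is an $H_\infty$ optimal gain.

\begin{remark}[Relation to the steady-state LMI]
A feasible point of the LMI in \cite{MRb} encodes a triple $(\lambda,\Pi,K)$ with $\Pi\succ0$ and $\ell(x,Kx)+(x^+)'\Pi x^+\le x'\Pi x+\lambda|w|^2$. Each such triple gives $W\le x_0'\Pi x_0+\lambda\alpha$, and $(\lambda,\Pi(\lambda),K(\lambda))$ is one for every $\lambda>\lb$. The infimum of that LMI is thus $W(x_0,\alpha)/(2\alpha)$, for degenerate and nondegenerate systems alike. We do not use the convergence results of \cite{MRb}.
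\end{remark}

\section{SiDAR with an Unknown Budget}
\label{sec:free}

This section compares a single policy with the SiDAR at all budgets simultaneously.

\begin{definition}[Performance factors]
Let $\rho_x,\rho_w\ge1$. A policy $\pi$ has factors $(\rho_x,\rho_w)$ if
\begin{equation}
V(x_0,\pi,\bw)\le W\bigl(\sqrt{\rho_x}\,x_0,\ \rho_w\|\bw\|^2\bigr)\qquad\text{for all }x_0\in\bbR^n,\ \bw\in\ell_2
\label{eq:factors}
\end{equation}
\end{definition}

By \eqref{eq:value}, the right side of \eqref{eq:factors} is nondecreasing in both factors, and $W(cx_0,c^2\alpha)=c^2W(x_0,\alpha)$. Having factors $(\rho,\rho)$ is therefore equivalent to
\begin{equation}
\sup_{\|\bw\|^2\le\alpha}V(x_0,\pi,\bw)\le\rho\,W(x_0,\alpha)\qquad\text{for all }x_0\in\bbR^n,\ \alpha\ge0
\label{eq:ratio}
\end{equation}
For $\theta\ge0$ define
\begin{equation}
a_\theta:=1+\frac{\theta^3}{(1+2\theta)^2}\qquad b_\theta:=1+\frac{1}{1+3\theta+\theta^2}
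\label{eq:curve}
\end{equation}
As $\theta$ grows, $a_\theta$ increases from $1$ to $\infty$ and $b_\theta$ decreases from $2$ to $1$. The two are equal only at $\theta^*$, where their value is $\rho^*$ from \eqref{eq:rhostar}.

\begin{theorem}[Price of an unknown budget]
\label{thm:main}
\hfill
\begin{enumerate}
\item Under Assumption~\ref{asst}, for every $\theta\ge0$ there is a linear policy with factors $(a_\theta,b_\theta)$. For $\theta>1$, one such policy is
\begin{equation}
\begin{gathered}
u=\Kb x+\kappa\bigl(K(\mu)-\Kb\bigr)\xi+(1-\kappa)\bigl(K_\LQ-\Kb\bigr)\eta\\
\xi^+=F(\mu)\xi\qquad\eta^+=(A+BK_\LQ)\eta\qquad\xi_0=\eta_0=x_0
\end{gathered}
\label{eq:controller}
\end{equation}
where
\[
\mu=\frac{\theta}{\theta-1}\,\lb\qquad\kappa=\frac{2\theta^2}{(1+2\theta)(\theta-1)}
\]
\item Suppose no $\theta\ge0$ satisfies both $\rho_x\ge a_\theta$ and $\rho_w\ge b_\theta$. Then there is a system satisfying Assumption~\ref{asst}, with $n=2$, $m=q=1$, and $\mathcal R(G)=\mathcal R(B)$, for which no policy has factors $(\rho_x,\rho_w)$.
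\item The smallest $\rho$ such that every system satisfying Assumption~\ref{asst} has a policy obeying \eqref{eq:ratio} is $\rho^*$. It is attained by \eqref{eq:controller} with $\theta=\theta^*$, for which $\mu\approx5.049\,\lb$ and $\kappa\approx3.604$.
\end{enumerate}
\end{theorem}

\sketch The policy plans optimally for a fictitious disturbance $\widetilde\bw$ that is linear in $x_0$, and corrects deviations from the plan with $\Kb$. Its cost is the clairvoyant cost plus a quadratic term in $\bw-\widetilde\bw$. The $H_\infty$ bound controls this term by the same operator that determines the clairvoyant cost and every $\Pi(\lambda)$. The spectral theorem then reduces \eqref{eq:factors} to two scalar inequalities. A system with one effective decision makes both tight. See Section~\ref{app:proofs} for the complete argument.

\begin{remark}[Implementation]
All matrices in \eqref{eq:controller} are computed offline. The closed loop is exponentially stable, and at $x_0=0$ it is exactly $H_\infty$ optimal. A planned trajectory with an ancillary gain is familiar from tube based control \cite{MSR}. What matters here is the plan, which extrapolates from the LQR trajectory past the saddle trajectory at level $\mu$.
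\end{remark}

\begin{remark}[Value of nonlinearity]
For a linear policy, scaling shows that \eqref{eq:ratio} at one $\alpha>0$ and all $x_0$ implies \eqref{eq:ratio} at every $\alpha$. Thus $\rho^*$ is also the sharp factor between the SiDAR with a known budget and the best single linear policy used over the whole state space.
\end{remark}

\begin{remark}[No nominal loss]
At $\theta=0$ the factors are $(1,2)$. One linear policy is then exactly LQR optimal when $\bw=0$, and its cost never exceeds the SiDAR value for twice the realized disturbance energy.
\end{remark}

\section{Static Gains}
\label{sec:static}

The guarantee of Theorem~\ref{thm:main} concerns the total cost from stage zero. A static gain has no memory, so any guarantee for it holds again from every later stage. The next result gives the price of this restriction.

\begin{theorem}[Price of a static gain]
\label{thm:static}
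Every system satisfying Assumption~\ref{asst} has a static gain with factors $(\rho_x,\rho_w)$ if and only if
\begin{equation}
\frac1{\rho_x}+\frac1{\rho_w}\le1
\label{eq:static}
\end{equation}
When \eqref{eq:static} holds, $K(\rho_w\lb)$ is such a gain. Condition \eqref{eq:static} is necessary even for $m=q=1$, and even if \eqref{eq:factors} is imposed only in the two cases $\bw=0$ and $x_0=0$. In particular, the sharp constant in \eqref{eq:ratio} for static gains is $2$, attained by $K(2\lb)$.
\end{theorem}

\sketch Sufficiency follows from \eqref{eq:sandwich} and \eqref{eq:diss}. For necessity we use $n$ unstable modes on widely separated time scales, which the disturbance enters with alternating signs. Near optimality for the LQR cost forces exactly one closed-loop pole onto each time scale and limits its speed. The contributions of the modes to the zero frequency gain then all have the same sign, and a geometric series yields \eqref{eq:static}. Section~\ref{app:proofs} supplies the details.

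\begin{remark}[LQR versus $H_\infty$]
The two special cases of \eqref{eq:factors} say that the disturbance-free cost matrix is at most $\rho_x\Pi_\LQ$ and that the squared $H_\infty$ norm is at most $\rho_w\lb$. Hence \eqref{eq:static} is the exact universal trade-off between these classical criteria. Since neither factor can equal one, neither the LQR gain nor any choice of $H_\infty$ optimal gain is within a universal constant of the SiDAR.
\end{remark}

\section{Finite Horizon and Output Feedback}
\label{sec:of}

The curve \eqref{eq:curve} does not depend on time invariance or on measuring the state. For $k=0,\dots,N-1$ consider
\begin{equation}
\begin{gathered}
x_{k+1}=A_kx_k+B_ku_k+G_kw_k\qquad y_k=C_kx_k+D_kw_k\\
V=\sum_{k=0}^{N-1}\bigl(x_k'Q_kx_k+u_k'R_ku_k\bigr)+x_N'P_fx_N
\end{gathered}
\label{eq:of}
\end{equation}
Policies now have the form $u_k=\pi_k(x_0,y_0,\dots,y_k)$, so the initial state is known. The value $W$ and the factors are defined as before, using these policies. The finite horizon SiDAR of \cite{MRa} is the time-invariant case with $C_k=I$ and $D_k=0$.

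\begin{proposition}[Finite horizon output feedback]
\label{prop:of}
Let $Q_k\succeq0$, $P_f\succeq0$, and $R_k\succ0$. For every $\theta\ge0$, problem \eqref{eq:of} has a linear policy with factors $(a_\theta,b_\theta)$. Every pair excluded in item~2 of Theorem~\ref{thm:main} is unattainable for some problem with $N=1$. The sharp constant over this class is therefore $\rho^*$.
\end{proposition}

\sketch Arveson's distance formula provides an optimal linear feedback at $x_0=0$, together with a worst-case disturbance direction that stays hidden from the controller up to some stage. These replace Proposition~\ref{prop:ric} in the proof of Theorem~\ref{thm:main}; see Section~\ref{app:proofs}.

\section{Numerical Examples}
\label{sec:num}

All values below are evaluated from closed-form expressions.

\subsection{A Scalar System}

Let $A=B=G=Q=R=1$, which is System~1 of \cite{MRb}. Here $\lb=2$, $\Kb=-1$, and
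\[
\Pi(\lambda)=\tfrac12+\sqrt{\tfrac14+\tfrac{\lambda}{\lambda-1}}\qquad K(\lambda)=1-\Pi(\lambda)\qquad J(\lambda)=-K(\lambda)/\lambda
\]
At $\theta^*$, policy \eqref{eq:controller} is
\[
u_k\approx-x_k+\bigl(1.203\cdot0.3998^k-0.995\cdot0.3820^k\bigr)x_0
\]
Its disturbance-free cost is $1.70\,x_0^2$ and its squared $H_\infty$ norm is $2$. The corresponding figures are $1.62\,x_0^2$ and $3.62$ for the LQR gain, and $2x_0^2$ and $2$ for $\Kb$.

\subsection{The Extremal Systems}

The lower bound in Theorem~\ref{thm:main} comes from
\begin{equation}
A=\begin{bmatrix}0&1\\0&0\end{bmatrix}\quad
B=\begin{bmatrix}\theta^{-1/2}\\0\end{bmatrix}\quad
G=\begin{bmatrix}1\\0\end{bmatrix}\quad
Q=\begin{bmatrix}1&0\\0&\varepsilon\end{bmatrix}\quad R=1
\label{eq:extremal}
\end{equation}
with $x_0=(0,1)'$. Put $s=1+\theta^{-1/2}u_0$. If all later controls vanish, the worst-case cost is $\varepsilon+\theta(1-s)^2+(|s|+\sqrt\alpha)^2$, and $W$ is its minimum over $s$. Table~\ref{tab:example} lists the ratio of this cost to $W$ for three policies. Policy \eqref{eq:controller} reaches $\rho^*$ at two budgets, and improving either ratio worsens the other.

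\begin{table}[ht]
\centering
\caption{Worst-case cost divided by $W$ for \eqref{eq:extremal}, with $\theta=\theta^*$ and $\varepsilon\to0$.}
\label{tab:example}
\begin{tabular}{lcccccc}
\toprule
&&\multicolumn{5}{c}{$\sqrt\alpha$}\\
Policy&$s$&$0$&$0.5$&$1$&$2.247$&$5$\\
\midrule
$K_\LQ$&$\theta/(1+\theta)$&1.000&1.089&1.200&1.286&1.185\\
$\lim_{\lambda\downarrow\lb}K(\lambda)$&$0$&2.247&1.199&1.012&1.000&1.000\\
Policy \eqref{eq:controller}&$\theta/(1+2\theta)$&1.159&1.001&1.062&1.159&1.113\\
\bottomrule
\end{tabular}
\end{table}

For static gains, the constant $2$ is approached in low dimension. Inequality \eqref{eq:dimn} below excludes $\rho=1.93$ for systems with two states and $\rho=1.98$ for systems with three.

\section{Summary}
\label{sec:end}

For unconstrained systems satisfying Assumption~\ref{asst}, one linear controller is within the factor $\rho^*$ of the SiDAR at every initial state and budget, and no policy has a better universal guarantee. Static gains achieve exactly the factor $2$. Table~\ref{tab:summary} collects the results.

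Two questions remain open. One is the best factor for a nonlinear policy whose guarantee must hold again from every stage; our results place it in $[\rho^*,2]$. The other is whether a comparable guarantee survives input and state constraints.

\begin{table}[ht]
\centering
\caption{Guarantees available for all systems satisfying Assumption~\ref{asst}.}
\label{tab:summary}
\begin{tabular}{lcc}
\toprule
Policy class (budget unknown)&Optimal factors $(\rho_x,\rho_w)$&Sharp constant\\
\midrule
All policies&$(a_\theta,b_\theta)$, $\theta\ge0$&$1.1588\ldots$\\
Linear policies&$(a_\theta,b_\theta)$, $\theta\ge0$&$1.1588\ldots$\\
Static gains&$1/\rho_x+1/\rho_w=1$&$2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Appendix}

We prove three lemmas and then the results stated above.

The first lemma relates the Riccati recursion to a controller that knows the disturbance in advance. Let $\Phi_j(x,\bw)$ be the minimum of $\sum_{k<j}\ell(x_k,u_k)$ over control sequences, for $x_0=x$ and given $\bw=(w_0,\dots,w_{j-1})$. It is a nonnegative quadratic form in $(x,\bw)$.

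\begin{lemma}[Saddle trajectories]
\label{lem:saddle}
Let Assumption~\ref{asst} hold and let $\lambda>0$.
\begin{enumerate}
\item Suppose $G'P_iG\prec\lambda I$ for $i<j$. Let $(\hat x_k,\hat u_k,\hat w_k)$ be the $j$-stage trajectory from $x$ that uses the gains \eqref{eq:KJ} with $P=P_{j-k-1}$ at stage $k$. Its cost is $\Phi_j(x,\hat\bw)$, and
\begin{equation}
x'P_jx=\Phi_j(x,\hat\bw)-\lambda\|\hat\bw\|^2=\max_{\bw}\bigl\{\Phi_j(x,\bw)-\lambda\|\bw\|^2\bigr\}
\label{eq:maxmin}
\end{equation}
\item If $\lambda$ is not admissible, there is a finitely supported $\bd\neq0$ such that every trajectory with $x_0=0$, $u_0=0$, and disturbance $\bd$ costs at least $\lambda\|\bd\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply the saddle control gains and sum the one-stage inequalities from \eqref{eq:ric}. For any $\bw$ the cost is at most $x'P_jx+\lambda\|\bw\|^2$, with equality for $\hat\bw$. For item~1 it remains to show that $\hat\bu$ is the best control sequence against $\hat\bw$.

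Put $p_k=P_{j-k}\hat x_k$. Stationarity in \eqref{eq:ric}, and differentiation of \eqref{eq:ric} in $x$, give
\[
R\hat u_k=-B'p_{k+1}\qquad\lambda\hat w_k=G'p_{k+1}\qquad p_k=Q\hat x_k+A'p_{k+1}
\]
Hence every trajectory $(x_k,u_k,w_k)$ of \eqref{eq:sys} satisfies
\begin{equation}
\hat x_k'Qx_k+\hat u_k'Ru_k=p_k'x_k-p_{k+1}'x_{k+1}+\lambda\hat w_k'w_k
\label{eq:costate}
\end{equation}
For a trajectory with $x_0=0$ and $\bw=0$, the sum over $k<j$ vanishes because $p_j=0$. Thus $\hat\bu$ is stationary for the convex cost with disturbance $\hat\bw$, and so minimizes it.

For item~2, let $j$ be the first index at which $G'P_jG\prec\lambda I$ fails, and choose a unit vector $e$ with $e'G'P_jGe\ge\lambda$. Take $\hat\bw$ from item~1 with $x=Ge$, and let $\bd=(e,\hat w_0,\dots,\hat w_{j-1},0,\dots)$. Then $x_1=Ge$, so the cost is at least $\Phi_j(Ge,\hat\bw)\ge\lambda+\lambda\|\hat\bw\|^2=\lambda\|\bd\|^2$.
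\end{proof}

The next two lemmas concern an abstract game, which covers both \eqref{eq:sys} and \eqref{eq:of} at a fixed initial state. Disturbances $\bw$ and outputs $\bz$ lie in real Hilbert spaces. A policy assigns to each $\bw$ either an output $\bz$, with cost $\|\bz\|^2$, or infinite cost. Let $W(\alpha)$ be the minmax cost over $\|\bw\|^2\le\alpha$. Suppose that a number $\lb>0$, a closed subspace $\cU$, a vector $\bh\perp\cU$, and a linear operator $T$ with $\|T\|^2\le\lb$ satisfy the following.
\begin{itemize}
\item[(H1)] Every output produced for $\bw$ lies in $\bh+T\bw+\cU$.
\item[(H2)] For each $\bv\in\cU$, some policy produces $\bh+\bv+T\bw$ for all $\bw$.
\item[(H3)] For each $\lambda_0\in(0,\lb)$ there are a unit vector $\bd$ and a closed subspace $\cU_\circ\subseteq\cU$ with $\operatorname{dist}(T\bd,\cU_\circ)^2\ge\lambda_0$ and the following property. If one policy produces $\bz^1,\bz^2$ for $\bw^1,\bw^2$ with $\bw^1-\bw^2\in\bbR\bd$, then $\bz^1-\bz^2-T(\bw^1-\bw^2)\in\cU_\circ$.
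\end{itemize}
Define $M:=\proj_\cU T$ and $L:=T-M$. For $\lambda>\lb$ define
\begin{gather*}
\bw_\lambda:=(\lambda I-L'L)^{-1}L'\bh\qquad
\bz_\lambda:=\bh+L\bw_\lambda=\lambda(\lambda I-LL')^{-1}\bh\\
\varphi(\lambda):=\langle\bh,\bz_\lambda\rangle
\end{gather*}
For a fictitious disturbance $\widetilde\bw$, let $\pi[\widetilde\bw]$ be the policy in (H2) with $\bv=-M\widetilde\bw$. Its output is
\begin{equation}
\bh+L\widetilde\bw+T(\bw-\widetilde\bw)=(\bh+L\bw)+M(\bw-\widetilde\bw)
\label{eq:output}
\end{equation}
and the two terms on the right are orthogonal.

\begin{lemma}[Value of the abstract game]
\label{lem:value}
Under \textup{(H1)--(H3)}, $W(\alpha)=\inf_{\lambda>\lb}\{\varphi(\lambda)+\lambda\alpha\}$ for every $\alpha\ge0$.
\end{lemma}

\begin{proof}
The definitions give
\[
\bz_\lambda\perp\cU\qquad T'\bz_\lambda=L'\bz_\lambda=\lambda\bw_\lambda\qquad\|\bz_\lambda\|^2=\varphi(\lambda)+\lambda\|\bw_\lambda\|^2
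\]
The cost of $\pi[\bw_\lambda]$ is therefore
\begin{align*}
\|\bz_\lambda+T(\bw-\bw_\lambda)\|^2&\le\|\bz_\lambda\|^2+2\lambda\langle\bw_\lambda,\bw-\bw_\lambda\rangle+\lambda\|\bw-\bw_\lambda\|^2\\
&=\varphi(\lambda)+\lambda\|\bw\|^2
\end{align*}
which proves the upper bound.

For the lower bound, fix a policy with finite worst-case cost. If $\alpha=0$, (H1) bounds its cost below by $\|\bh\|^2=\lim_{\lambda\to\infty}\varphi(\lambda)$. Let $\alpha>0$. If $\|\bw_\lambda\|^2=\alpha$ for some $\lambda>\lb$, the output for $\bw_\lambda$ lies in $\bz_\lambda+\cU$ and costs at least $\varphi(\lambda)+\lambda\alpha$.

Otherwise $\|\bw_\lambda\|^2<\alpha$ for all $\lambda>\lb$, since $\bw_\lambda$ is continuous in $\lambda$ and tends to zero at infinity. Fix $0<\lambda_0<\lb<\lambda$, take $\bd$ and $\cU_\circ$ from (H3), and put $\be=(I-\proj_{\cU_\circ})T\bd$. The equation $\|\bw_\lambda+t\bd\|^2=\alpha$ has roots $t_-<0<t_+$. Let $t$ be the random variable on these two roots with mean zero. Then $\mathbb E\,t^2=\alpha-\|\bw_\lambda\|^2$.

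By (H1), the output for $\bw_\lambda+t\bd$ is $\bz_\lambda+t\be+\bv(t)$ with $\bv(t)\in\cU$. By (H3), $\bv(t_+)-\bv(t_-)\in\cU_\circ$, so $\langle\be,\bv(t)\rangle$ does not depend on $t$. All three cross terms in the squared norm have mean zero. Hence one of the two disturbances costs at least
\[
\|\bz_\lambda\|^2+\lambda_0\bigl(\alpha-\|\bw_\lambda\|^2\bigr)\ge\varphi(\lambda)+\lambda\alpha-(\lambda-\lambda_0)\alpha
\]
Letting $\lambda$ and $\lambda_0$ tend to $\lb$ completes the proof.
\end{proof}

The third lemma selects one fictitious disturbance that serves all multipliers.

\begin{lemma}[One plan for all budgets]
\label{lem:plan}
Assume \textup{(H2)}. Let $\widetilde\bw=0$ if $\theta=0$, and for $\theta>0$ let
\begin{equation}
\widetilde\bw=\frac{2\theta^2}{1+2\theta}\bigl(\theta\lb I-(\theta-1)L'L\bigr)^{-1}L'\bh
\label{eq:plan}
\end{equation}
Then the cost of $\pi[\widetilde\bw]$ is at most $a_\theta\varphi(\lambda)+b_\theta\lambda\|\bw\|^2$ for all $\bw$ and all $\lambda>\lb$.
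\end{lemma}

\begin{proof}
Rescale the disturbance so that $\lb=1$, and write $a=a_\theta$, $b=b_\theta$, and $H=L'L$. Then $0\preceq H\preceq I$ and $\widetilde\bw=f(H)L'\bh$, where $f=0$ for $\theta=0$ and otherwise
\[
f(y)=\frac{2\theta^2}{(1+2\theta)\bigl(\theta(1-y)+y\bigr)}\qquad0\le y\le1
\]
Put $g(y)=1-(1-y)f(y)$.

\medskip\noindent\textbf{Reduction to scalars.}
We have $M'M=T'T-H\preceq I-H$. By \eqref{eq:output}, the cost $V$ satisfies
\begin{align*}
V&\le\|\bh+L\bw\|^2+\langle\bw-\widetilde\bw,(I-H)(\bw-\widetilde\bw)\rangle\\
&=\|\bh\|^2+\langle\widetilde\bw,(I-H)\widetilde\bw\rangle+2\langle g(H)L'\bh,\bw\rangle+\|\bw\|^2
\end{align*}
Subtract $b\lambda\|\bw\|^2$ and maximize over $\bw$. Since $L\phi(L'L)L'=LL'\phi(LL')$ for continuous $\phi$, we obtain
\[
V-b\lambda\|\bw\|^2\le\langle\bh,\psi(LL')\bh\rangle\qquad
\psi(y):=1+y(1-y)f(y)^2+\frac{y\,g(y)^2}{b\lambda-1}
\]
The quantity $\varphi(\lambda)$ has the same form with $1+y/(\lambda-y)$ in place of $\psi(y)$. By the spectral theorem it suffices to show, for $y\in[0,1]$ and $\lambda>1$, that
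\begin{equation}
1+y(1-y)f(y)^2\le a\qquad\text{and}\qquad(\lambda-y)\,g(y)^2\le a(b\lambda-1)
\label{eq:scalar}
\end{equation}

\medskip\noindent\textbf{The scalar inequalities.}
For $\theta=0$ they read $1\le1$ and $\lambda-y\le2\lambda-1$. Let $\theta>0$. The first follows from $(\theta(1-y)+y)^2\ge4\theta y(1-y)$. For the second, by continuity we may take $y<1$. With $r=y/(1-y)$ we have
\[
g(y)=\frac{(1+2\theta)r+\theta}{(1+2\theta)(r+\theta)}\in(0,1]\qquad
a(b-1)=\frac{1+\theta}{(1+2\theta)^2}
\]
where we used $(1+2\theta)^2+\theta^3=(1+\theta)(1+3\theta+\theta^2)$. The polynomial identity
\[
(1+\theta)(1+r)(r+\theta)^2-\bigl((1+2\theta)r+\theta\bigr)^2=(r-\theta)^2\bigl((1+\theta)r+\theta\bigr)
\]
and $1-y=1/(1+r)$ give $(1-y)g(y)^2\le a(b-1)$. This is the second inequality in \eqref{eq:scalar} at $\lambda=1$. Its two sides are affine in $\lambda$ with slopes $g(y)^2\le1\le ab$, so it holds for all $\lambda>1$.
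\end{proof}

\subsection{Proofs of Main Results}
\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:ric}]
By \eqref{eq:ric}, $\Ric_\lambda(P)\succeq Q$ is nondecreasing in $P$ and nonincreasing in $\lambda$. Hence $P_j$ is nondecreasing in $j$ and nonincreasing in $\lambda$, and every $\lambda>\lb$ is admissible. Since $P_1=Q$, we have $\lb\ge|G'QG|>0$. Any stabilizing gain has finite $\ell_2$ gain, so item~2 of Lemma~\ref{lem:saddle} shows that all large $\lambda$ are admissible.

\medskip\noindent\textbf{Items 1 and 2.}
Equation \eqref{eq:maxmin} at $x=0$, for all admissible $\lambda$, gives $\Phi_j(0,\bw)\le\lb\|\bw\|^2$. Also $\Phi_j(x,0)\le x'\Pi_\LQ x$. Since $\Phi_j^{1/2}$ is a seminorm,
\begin{equation}
\Phi_j(x,\bw)\le\Bigl(\sqrt{x'\Pi_\LQ x}+\sqrt{\lb}\,\|\bw\|\Bigr)^2
\label{eq:seminorm}
\end{equation}
Let $\lambda>\lb$. Substituting \eqref{eq:seminorm} in \eqref{eq:maxmin} and maximizing over $\|\bw\|$ gives $P_j\preceq\lambda\Pi_\LQ/(\lambda-\lb)$. The limit $\Pi(\lambda)$ therefore exists and obeys the upper bound in \eqref{eq:sandwich}. For $\lambda_1\in(\lb,\lambda)$ we have $G'\Pi(\lambda)G\preceq G'\Pi(\lambda_1)G\preceq\lambda_1I\prec\lambda I$. Thus the recursion and its gains pass to the limit by continuity. Summing \eqref{eq:ric} gives \eqref{eq:diss}, whose case $\bw=0$ gives the lower bound in \eqref{eq:sandwich}.

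Because $x'P_jx\ge0$, \eqref{eq:maxmin} and \eqref{eq:seminorm} bound $\|\hat\bw\|$, and then the cost of the saddle trajectory, uniformly in $j$. For fixed $k$, its state $\hat x_k$ tends to $F(\lambda)^kx$ as $j\to\infty$. Fatou's lemma and $Q\succ0$ show that $(F(\lambda)^kx)_k\in\ell_2$ for every $x$. Hence $F(\lambda)$ is Schur stable.

\medskip\noindent\textbf{Item 3.}
Let $\lambda_i\downarrow\lb$ and $\overline V(x)=\sup_ix'\Pi(\lambda_i)x$. The set $\cS=\{x:\overline V(x)<\infty\}$ is a subspace containing $\mathcal R(G)$. For $x\in\cS$, $l\le i$, and $x^+=(A+BK(\lambda_i))x+Gw$, monotonicity gives
\[
\ell(x,K(\lambda_i)x)+(x^+)'\Pi(\lambda_l)x^+\le\overline V(x)+\lambda_i|w|^2
\]
Since $R\succ0$, the restrictions of $K(\lambda_i)$ to $\cS$ are bounded. Let $\Kb$ be a subsequential limit on $\cS$. Sending $i\to\infty$ and then $l\to\infty$ yields
\[
\ell(x,\Kb x)+\overline V\bigl((A+B\Kb)x+Gw\bigr)\le\overline V(x)+\lb|w|^2\qquad x\in\cS
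\]
Thus $\cS$ is invariant, $A+B\Kb$ is Schur stable on $\cS$, and $V(0,\Kb,\bw)\le\lb\|\bw\|^2$. Extend $\Kb$ linearly to $\bbR^n$. The pair induced by $(A+B\Kb,B)$ on $\bbR^n/\cS$ is stabilizable. Adding a stabilizing gain for this quotient leaves $\Kb$ unchanged on $\cS$ and makes $A+B\Kb$ Schur stable.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:value}]
Fix $x_0$. The output of a trajectory is $\bz=(Q^{1/2}x_k,R^{1/2}u_k)_{k\ge0}$. Let $\cU\subset\ell_2$ consist of the square summable outputs with zero initial state and zero disturbance. It is closed, being defined by linear equations that each involve finitely many coordinates. Let $\bh$ be the disturbance-free LQR output from $x_0$; optimality gives $\bh\perp\cU$. Let $T$ map $\bw$ to the output under $\Kb$ from the origin.

Linearity of \eqref{eq:sys} gives (H1). For $\bv\in\cU$, let $(\tilde x_k,\tilde u_k)$ be the disturbance-free trajectory with output $\bh+\bv$. The policy
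\begin{equation}
u_k=\tilde u_k+\Kb(x_k-\tilde x_k)
\label{eq:tube}
\end{equation}
gives (H2). For (H3), let $\cU_\circ$ be the subspace of $\cU$ with $u_0=0$, and normalize the sequence $\bd$ that Lemma~\ref{lem:saddle} provides for $\lambda_0<\lb$. Every element of $T\bd+\cU_\circ$ has zero initial state and zero first control, so its squared norm is at least $\lambda_0$. The remaining property holds because $u_0$ depends only on $x_0$.

By Lemma~\ref{lem:value}, it remains to identify $\varphi$. Let $\hat\bz$ and $\hat\bw$ be the output and disturbance of the trajectory
\[
\hat x_k=F(\lambda)^kx_0\qquad\hat u_k=K(\lambda)\hat x_k\qquad\hat w_k=J(\lambda)\hat x_k
\]
Identity \eqref{eq:costate} holds with $p_k=\Pi(\lambda)\hat x_k$. Summing it along any square summable trajectory with initial state $\bar x$, disturbance $\bw$, and output $\bz$ gives
\[
\langle\hat\bz,\bz\rangle=x_0'\Pi(\lambda)\bar x+\lambda\langle\hat\bw,\bw\rangle
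\]
Taking $\bz\in\cU$ shows that $\hat\bz\perp\cU$, so $\hat\bz=\bh+L\hat\bw$. Taking $\bz=T\bw$ shows that $L'\hat\bz=\lambda\hat\bw$. Therefore
\begin{equation}
\hat\bw=\bw_\lambda\qquad\hat\bz=\bz_\lambda
\label{eq:identify}
\end{equation}
Finally, $\bz=\bh$ gives $\varphi(\lambda)=x_0'\Pi(\lambda)x_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Item 1.}
Use the game from the preceding proof and the plan from Lemma~\ref{lem:plan}. Both $\bh$ and $\widetilde\bw$ are linear in $x_0$, so \eqref{eq:tube} is a linear policy. Its cost is at most $a_\theta x_0'\Pi(\lambda)x_0+b_\theta\lambda\|\bw\|^2$ for every $\lambda>\lb$. Taking the infimum and applying \eqref{eq:value} gives \eqref{eq:factors}.

For $\theta>1$, \eqref{eq:plan} reads $\widetilde\bw=\kappa\bw_\mu$. By \eqref{eq:identify}, the trajectory
\[
\tilde x=\kappa\xi+(1-\kappa)\eta\qquad\tilde u=\kappa K(\mu)\xi+(1-\kappa)K_\LQ\eta
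\]
starts at $x_0$, has disturbance $\widetilde\bw$, and has output $\kappa\bz_\mu+(1-\kappa)\bh=\bh+L\widetilde\bw$. Policy \eqref{eq:controller} is $u=\tilde u+\Kb(x-\tilde x)$, so its output is \eqref{eq:output}.

\medskip\noindent\textbf{Item 2.}
By continuity and monotonicity of \eqref{eq:curve}, there is $\theta>0$ with $\rho_x\le a_\theta$ and $\rho_w<b_\theta$. Consider \eqref{eq:extremal} with $x_0=(0,1)'$ and $s=1+\theta^{-1/2}u_0$. Against the disturbance $(w,0,0,\dots)$, any policy costs at least $\theta(1-s)^2+(s+w)^2$. The choices $s=\theta/(1+\theta)$ and $s=0$, followed by zero controls, show that
\[
W(x_0,0)\le\varepsilon+\frac{\theta}{1+\theta}\qquad W(x_0,\alpha)\le\varepsilon+\theta+\alpha
\]
Suppose that for every $\varepsilon>0$ some policy has factors $(\rho_x,\rho_w)$. The corresponding values of $s$ stay bounded as $\varepsilon\to0$. By homogeneity of $W$, a limit point satisfies
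\begin{align}
\theta(1-s)^2+s^2&\le a_\theta\,\theta/(1+\theta)\label{eq:low1}\\
\theta(1-s)^2+(s+w)^2&\le a_\theta\,\theta+\rho_ww^2\qquad\text{for all }w\in\bbR\label{eq:low2}
\end{align}
The left side of \eqref{eq:low1} equals $\frac{\theta}{1+\theta}+(1+\theta)\bigl(s-\frac{\theta}{1+\theta}\bigr)^2$. It follows that
\[
s\ge\frac{\theta}{1+\theta}-\frac{\theta^2}{(1+\theta)(1+2\theta)}=\frac{\theta}{1+2\theta}=:s_\theta
\]
and that \eqref{eq:low1} is an equality at $s_\theta$.

Choose $w=s_\theta/(b_\theta-1)$, which exceeds $\theta$. The left side of \eqref{eq:low2} is then increasing in $s\ge0$. Its value at $s_\theta$ is
\[
\frac{a_\theta\theta}{1+\theta}+2s_\theta w+w^2=\frac{a_\theta\theta}{1+\theta}+\frac{s_\theta^2}{b_\theta-1}+b_\theta w^2=a_\theta\theta+b_\theta w^2
\]
where the last step uses $a_\theta(b_\theta-1)=(1+\theta)/(1+2\theta)^2$. Thus \eqref{eq:low2} forces $\rho_w\ge b_\theta$, a contradiction.

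\medskip\noindent\textbf{Item 3.}
The equation $a_\theta=b_\theta$ is equivalent to
\[
0=\theta^3(1+3\theta+\theta^2)-(1+2\theta)^2=(1+\theta)^2(\theta^3+\theta^2-2\theta-1)
\]
The cubic has roots $2\cos(2\pi k/7)$ for $k=1,2,3$, of which only $\theta^*$ is positive. By monotonicity, $\min_\theta\max\{a_\theta,b_\theta\}=\rho^*$. Items~1 and~2 now give the claim, and \eqref{eq:controller} applies because $\theta^*\approx1.247>1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
If \eqref{eq:static} holds, then $\rho_w>1$ and $\rho_w/(\rho_w-1)\le\rho_x$. By \eqref{eq:sandwich}, \eqref{eq:diss}, and \eqref{eq:value},
\[
V(x_0,K(\rho_w\lb),\bw)\le\rho_x\,x_0'\Pi_\LQ x_0+\rho_w\lb\|\bw\|^2\le W\bigl(\sqrt{\rho_x}\,x_0,\rho_w\|\bw\|^2\bigr)
\]

For necessity, fix $n$. Suppose that every system with $n$ states and $m=q=1$ satisfying Assumption~\ref{asst} has a gain obeying \eqref{eq:factors} when $\bw=0$ and when $x_0=0$. Let $\rho_x>1$ and put
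\[
\sigma=\sqrt{1-1/\rho_x}\qquad\gamma=\frac{1+\sigma}{1-\sigma}>1
\]
We prove that
\begin{equation}
\rho_w\,(1-1/\rho_x)\ge(1-\gamma^{-n})^2
\label{eq:dimn}
\end{equation}
Letting $n\to\infty$ then gives \eqref{eq:static}. The case $\rho_x=1$ is excluded by applying this conclusion to slightly larger $\rho_x$.

\medskip\noindent\textbf{The systems.}
For $0<\delta<1$ define
\[
\nu_j=1+\delta^j\qquad c_i=1+\delta^{i+1/2}\qquad S(\zeta)=\frac1\zeta\prod_{i=1}^{n-1}\frac{\zeta-c_i}{c_i\zeta-1}
\]
The transfer function $S$ is stable, strictly proper, and of modulus one on the unit circle. At $\zeta=\nu_j$ its $i$th factor is
\[
\frac{\delta^j-\delta^{i+1/2}}{\delta^j+\delta^{i+1/2}+\delta^{i+j+1/2}}
\]
so $S(\nu_j)\ne0$ and $S(\nu_j)\to(-1)^{j-1}$ as $\delta\to0$. Take
\[
A=\operatorname{diag}(\nu_1,\dots,\nu_n)\qquad B=(1,\dots,1)'\qquad G=-\bigl(S(\nu_1),\dots,S(\nu_n)\bigr)'
\]
with $R=1$ and $Q=\varepsilon I$. Assumption~\ref{asst} holds because the $\nu_j$ are distinct.

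\medskip\noindent\textbf{Bounds on the benchmark.}
Past disturbances can be recovered from the states, so passing $\bw$ through $S$ defines a policy. It has $\|\bu\|=\|\bw\|$. From $x_0=0$, the transfer function to the $j$th state is $(S(\zeta)-S(\nu_j))/(\zeta-\nu_j)$, which is stable. Hence $W(0,1)\le1+O(\varepsilon)$ for fixed $\delta$.

Now let $\bw=0$. Put $\be_j=(\nu_j^{-k-1})_{k\ge0}$ and let $\cE$ be the $n$-dimensional span of these sequences. For $\bu\in\ell_2$, the state sequence is square summable if and only if
\[
\langle\be_j,\bu\rangle=-(x_0)_j\qquad j=1,\dots,n
\]
In that case $(x_k)_j=-\sum_{l\ge k}\nu_j^{k-l-1}u_l$, so the state sequence is a bounded linear function of $\bu$. All such controls have the same projection $\bu^0(x_0)$ onto $\cE$, which is itself such a control. We can therefore choose $\varepsilon=\varepsilon(\delta)>0$ so that
\begin{equation}
W(0,1)\le1+\delta\qquad W(x_0,0)\le(1+\delta)\|\bu^0(x_0)\|^2\quad\text{for all }x_0
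\label{eq:bench}
\end{equation}

\medskip\noindent\textbf{Location of the closed-loop poles.}
Let $K$ be the assumed gain for this system. Its disturbance-free costs are finite, so $A+BK$ is Schur stable, with eigenvalues $\omega_1,\dots,\omega_n$. Let $\cF$ be the space of control sequences $(K(A+BK)^kx_0)_{k\ge0}$. Each sequence determines $x_0$, so $\dim\cF=n$. With $\rho=(1+\delta)\rho_x$, \eqref{eq:factors} and \eqref{eq:bench} give
\[
\|\bu\|^2\le\rho\,\|\proj_\cE\bu\|^2\qquad\bu\in\cF
\]
The maps $\proj_\cE:\cF\to\cE$ and $\proj_\cF:\cE\to\cF$ are adjoint and act between spaces of equal dimension. They have the same singular values, so
\[
\operatorname{dist}(\be_j,\cF)^2\le(1-1/\rho)\|\be_j\|^2
\]

Identify a sequence with its generating function $\sum_ku_k\zeta^k$ in the Hardy space $H^2$. Each element of $\cF$ is a polynomial of degree less than $n$ divided by $\prod_i(1-\omega_i\zeta)$. By dimension, the complexification of $\cF$ consists of all such functions. It is thus the orthogonal complement of $\beta H^2$, where $\beta(\zeta)=\prod_i(\zeta-\overline{\omega}_i)/(1-\omega_i\zeta)$. The sequence $\be_j$ is a multiple of the reproducing kernel at $1/\nu_j$, so its projection onto $\beta H^2$ has norm $|\beta(1/\nu_j)|\,\|\be_j\|$. With $s_{ij}=(1-\omega_i)/\delta^j$ we obtain
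\begin{equation}
|\beta(1/\nu_j)|=\prod_{i=1}^n\frac{|\nu_js_{ij}-1|}{|s_{ij}+1|}\le\sqrt{1-1/\rho}\qquad j=1,\dots,n
\label{eq:blaschke}
\end{equation}
Here $\operatorname{Re}s_{ij}>0$ because $|\omega_i|<1$.

Let $\delta\to0$ along a sequence on which every $s_{ij}$ converges in the extended complex plane. The right side of \eqref{eq:blaschke} tends to $\sigma<1$, while a factor with $s_{ij}\to0$ or $s_{ij}\to\infty$ tends to one. So for each $j$, some $s_{ij}$ has a finite nonzero limit. For each $i$ this can occur for at most one $j$. There are $n$ indices of each kind, so the correspondence is a bijection.

Relabel the eigenvalues so that $s_{jj}\to\gamma_j\notin\{0,\infty\}$. For small $\delta$ each $\omega_j$ is real, since its conjugate would otherwise be a second eigenvalue on the same scale. Hence $\gamma_j>0$. The limit of \eqref{eq:blaschke} is $|\gamma_j-1|/(\gamma_j+1)\le\sigma$, which implies
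\begin{equation}
0<\gamma_j\le\gamma
\label{eq:speed}
\end{equation}

\medskip\noindent\textbf{The zero frequency gain.}
The closed-loop transfer function from $w$ to $u$ is $S_K(\zeta)=K(\zeta I-A-BK)^{-1}G$. The transfer function to the $j$th state is $(S_K(\zeta)-S(\nu_j))/(\zeta-\nu_j)$ and is stable, so $S_K(\nu_j)=S(\nu_j)$. The product $S_K(\zeta)\prod_i(\zeta-\omega_i)$ is a polynomial of degree less than $n$. Lagrange interpolation at the $\nu_j$, evaluated at $\zeta=1$, gives
\[
S_K(1)=\sum_{j=1}^nS(\nu_j)\,\frac{1+s_{jj}}{s_{jj}}\prod_{i\ne j}\frac{\delta^j+s_{ii}\delta^i}{s_{ii}(\delta^i-\delta^j)}
\]
A factor of the product tends to $1$ if $i<j$ and to $-1/\gamma_i$ if $i>j$. In the limit every term of the sum has sign $(-1)^{j-1}(-1)^{n-j}=(-1)^{n-1}$. By \eqref{eq:speed},
\[
\lim|S_K(1)|=\sum_{j=1}^n\Bigl(1+\frac1{\gamma_j}\Bigr)\prod_{i>j}\frac1{\gamma_i}
\ge\Bigl(1+\frac1\gamma\Bigr)\sum_{k=0}^{n-1}\gamma^{-k}=\frac{1-\gamma^{-n}}{\sigma}
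\]
On the other hand, \eqref{eq:factors} at $x_0=0$ and \eqref{eq:bench} bound the squared $H_\infty$ norm of $S_K$, and hence $|S_K(1)|^2$, by $(1+\delta)\rho_w$. This proves \eqref{eq:dimn}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:of}]
Let $\bz$ stack the vectors $Q_k^{1/2}x_k$, $R_k^{1/2}u_k$, and $P_f^{1/2}x_N$. It determines $\bu$ because $R_k\succ0$. For $0\le k\le N$, let $\cU_k$ be the space of outputs with $x_0=0$, $\bw=0$, and $u_i=0$ for $i<k$. Put $\cU=\cU_0$. Let $\bh\perp\cU$ be the optimal disturbance-free output from $x_0$, which is linear in $x_0$.

Let $T_0\bw$ and $y_k^0(\bw)$ be the output and the measurements when $x_0=0$ and $\bu=0$. The $y_k^0$ are the purified outputs of \cite{BBN}. The controller obtains them by subtracting from $y_k$ the known effect of $x_0$ and its past controls. Put $\cW_k=\{\bw:y_i^0(\bw)=0\text{ for }i<k\}$.

A linear function of $\bw$ is a linear function of $y_0^0,\dots,y_k^0$ exactly when it vanishes on $\cW_{k+1}$. Thus, at $x_0=0$, linear policies produce exactly the operators $T_0+X$ with $X\cW_k\subseteq\cU_k$ for all $k$. These $X$ are the strictly block lower triangular matrices with respect to the column spaces $\cW_0\ominus\cW_1,\dots,\cW_{N-1}\ominus\cW_N,\cW_N$ and the row spaces $\cU_0^\perp,\cU_0\ominus\cU_1,\dots,\cU_{N-1}\ominus\cU_N$.

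Arveson's distance formula \cite{Arv} states that the distance in operator norm from a block matrix to the strictly block lower triangular matrices is the largest norm of a corner formed by block rows $i\le k$ and block columns $j\ge k$. (Rectangular blocks reduce to square ones by padding with zeros.) Hence
\[
\min_X\|T_0+X\|=\max_{0\le k\le N}\bigl\|(I-\proj_{\cU_k})T_0\proj_{\cW_k}\bigr\|=:\sqrt{\lb}
\]
Let $T=T_0+X$ attain the minimum. Then (H1) holds, and adding an open-loop control gives (H2). If $\lb=0$, the policy with output $\bh$ is optimal for every budget, so assume $\lb>0$.

Choose $k$ and a unit vector $\bd\in\cW_k$ attaining the maximum, and put $\cU_\circ=\cU_k$. Since $X\bd\in\cU_k$, we have $\operatorname{dist}(T\bd,\cU_\circ)^2=\lb$. Under any policy, two disturbances that differ by a multiple of $\bd$ produce the same measurements and controls before stage $k$, by induction on the stage. This gives (H3).

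Lemmas~\ref{lem:value} and~\ref{lem:plan} now apply. Since $\varphi(\lambda)$ is quadratic in $x_0$, they yield a linear policy with factors $(a_\theta,b_\theta)$. The proof of item~2 of Theorem~\ref{thm:main} applies without change to \eqref{eq:extremal} with $N=1$, $P_f=Q$, $C_0=I$, and $D_0=0$.
\end{proof}

\end{document}
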